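# Loop Nesting and the Action Description Language $\mathcal A_k$

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how deeply the while-loops of a plan in the action language $\mathcal A_k$ may have to be nested. We consider finite domains in which a non-deterministic action leaves all its outcomes possible, and plans that reach their goal with probability one. With $n$ fluents, the worst-case depth is $2^{2^{2^{n\pm O(1)}}}$, and the worst-case size is one exponential higher. A single conditional knowledge law suffices for these lower bounds. The domains that attain them are all solved by one fixed plan if that plan may ask whether a fluent is known. When every knowledge law is unconditional, the worst-case depth and size are doubly and triply exponential.

## 1 Introduction

Lobo, Mendez and Taylor (2001) obtained the language $\mathcal A_k$ by adding sensing and non-deterministic actions to the action language $\mathcal A$. Its plans are built from actions by sequences, conditionals and while-loops. They have no variables of their own, and they may test only conditions whose values the agent knows. That paper suggests probabilistic methods for the termination of loops. It also raises the possibility that conditional sensing is harder to handle than unconditional sensing, and it proposes an introspective test **knows**.

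In this paper we ask how far the plan language can be simplified, and how large its plans must be. Consider an agent that drops a bag of ice until it sees that the ice is broken. If every drop may fail, the agent needs a loop, and one loop is enough. One might hope that a few levels of nesting are enough for every task that has a plan. We show that the number of levels can be triply exponential.

Write $\exp_1(x)=2^x$ and $\exp_{j+1}(x)=2^{\exp_j(x)}$. For finite domains with $n$ fluents, and for plans that succeed with probability one under the semantics of Sections 2 and 3, we prove the following.

- In the worst case, the nesting depth needed is $\exp_3(n\pm O(1))$ and the size needed is $\exp_4(n\pm O(1))$. The lower bounds use simple domains with seven actions, $O(n)$ propositions and one conditional knowledge law.
- With unconditional sensing, the corresponding values are $\exp_2(\Theta(n))$ and $\exp_3(\Theta(n))$. Consequently, eliminating one conditional knowledge law while keeping the same successful plans can require exponentially many fluents.
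- One plan, independent of $n$ and with one occurrence of **knows**, solves all the hard domains of the first item.

None of these results uses an assumption from complexity theory.

Sections 2 and 3 review domains and plans and state the upper bounds. Section 4 describes a task that forces deep nesting, and Section 5 translates it into $\mathcal A_k$. Sections 6 and 7 discuss earlier work and open questions. The proofs are in the appendices.

## 2 $\mathcal A_k$: Domain Language

### 2.1 Syntax

A *domain* has finitely many fluents and actions, and consists of propositions of the forms

$$
\begin{array}{ll}
\textbf{initially } l, & a\ \textbf{causes}\ l\ \textbf{if}\ \varphi,\\
a\ \textbf{may affect}\ f\ \textbf{if}\ \varphi,\qquad & a_s\ \textbf{causes to know}\ f\ \textbf{if}\ \varphi .
\end{array}
$$

Here $f$ is a fluent, $l$ a literal, $\varphi$ a conjunction of literals, $a$ a non-sensing action and $a_s$ a sensing action. Propositions of the last form are *knowledge laws*. A domain is *simple* if it has at most one knowledge law for each pair $(a_s,f)$. It is *unconditional* if $\varphi$ is empty in all its knowledge laws.

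### 2.2 Semantics

A *state* is a set of fluents. A *situation* is a set of states, namely those that the agent considers possible. A formula is *known* in a situation if it has the same value in all its states. The initial situation $\Sigma_0$ consists of the states that satisfy the **initially** propositions. We assume that $\Sigma_0\ne\emptyset$ and that no action causes complementary literals in any state.

For a non-sensing action $a$, the set $Res(a,\sigma)$ of possible results is obtained from $\sigma$ as follows. The literals of the applicable **causes** propositions become true. Any other fluent named by an applicable **may affect** proposition takes either value. The remaining fluents keep their values. We put
$$Res(a,\Sigma)=\bigcup_{\sigma\in\Sigma}Res(a,\sigma).$$

This requires a comment. The definition of a model in Section 2 of Lobo et al. (2001) selects one result for each state. Read literally, it would let an agent know the outcome of a coin toss without looking. Their discussion of non-determinism, their translation, and the definition of a 1-specific model in their Appendix B all keep every outcome. We follow this second reading throughout.

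Now let $a_s$ be a sensing action. For each fluent $f$ that it senses, let $\varphi$ be the disjunction of the preconditions of the laws for $(a_s,f)$. If $f$ is known in $\Sigma$, these laws leave $\Sigma$ undivided. Otherwise they divide it into the non-empty sets among

$$
\{\sigma\in\Sigma:\sigma\models\neg\varphi\},\quad
\{\sigma\in\Sigma:\sigma\models\varphi\wedge\neg f\},\quad
\{\sigma\in\Sigma:\sigma\models\varphi\wedge f\}.
$$

These are the compatible situations of Lobo et al. The *outcomes* of $a_s$ are the classes of the common refinement of these partitions.

**Example 2.1.** Take the law "$look$ **causes to know** $f$ **if** $p$", and suppose that the actual state is $\emptyset$. In the situation $\{\emptyset,\{f\},\{p\}\}$, looking eliminates $\{p\}$. In the situation $\{\emptyset,\{p\}\}$, the fluent $f$ is known and $\{p\}$ survives. Thus one state survives exactly when another is absent. We will use this as a negation gate.

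## 3 $\mathcal A_k$: Plans

### 3.1 Runs

Plans are generated by

$$
\alpha::=[\,]\ \mid\ a\ \mid\ [\alpha,\alpha]\ \mid\ \textbf{if}\ \varphi\ \textbf{then}\ \alpha\ \textbf{else}\ \alpha\ \mid\ \textbf{while}\ \varphi\ \textbf{do}\ \alpha .
$$

An empty else-branch may be omitted. Tests are conjunctions of literals, although our bounds also hold if arbitrary propositional tests are allowed. The *size* of a plan is its number of occurrences of actions, conditionals and loops. Its *depth* is the largest number of loops nested inside one another.

A *run* executes a plan on a pair $(\sigma,\Sigma)$, where $\sigma\in\Sigma$ is the *actual state*. It starts with $\Sigma=\Sigma_0$.

- A non-sensing action $a$ replaces $\sigma$ by a member of $Res(a,\sigma)$, and $\Sigma$ by $Res(a,\Sigma)$.
- A sensing action replaces $\Sigma$ by the outcome that contains $\sigma$.
- A test is evaluated as usual if it is known in $\Sigma$. Otherwise the run *fails*.

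A run that reaches the end of the plan is *complete*.

### 3.2 Plan Termination

In Lobo et al. (2001), a plan that fails or diverges evaluates to the empty situation, where every formula is true. Entailment must therefore be supplemented by a termination condition. Requiring every run to be finite would exclude the bag of ice, and by König's lemma it would let us unroll every loop. We use termination with probability one.

**Definition 3.1.** A plan *achieves* a conjunction of literals $G$ if

1. no run fails;
2. every finite run can be extended to a complete run;
3. $G$ is true throughout the last situation of every complete run.

If the results of actions are drawn uniformly at random, runs form a finite Markov chain. The definition then says that, from every initial state, the plan terminates with probability one in a situation where $G$ is known to be true.

**Theorem 3.2.** *Suppose that a plan achieves $G$ in a domain with $n$ fluents. Then $G$ is achieved by a plan that uses only actions and tests of the first plan and has*

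1. *depth at most $\exp_3(n+2)$ and size at most $\exp_4(n+2)$;*
2. *depth at most $\exp_2(4n+2)$ and size at most $\exp_3(4n+2)$, if the domain is unconditional.*

The proof is in Appendix A.

## 4 Coin Programs

**Example 4.1.** A robot travels on a slippery circular track. At each step a coin decides whether it advances one cell or slides back two. In cells 0 and 1 it can hold on instead of sliding. It must eventually stop in cell 0. The length of the track is determined by how long the robot waited for its first advance.

A controller with jumps can remember this length. We will see that a while-program cannot always do so, and must then behave correctly for all lengths at once.

A *coin program* is a plan whose actions are the four *moves* $up$, $down$, $hold_0$, $hold_1$, and whose tests are formulas in one visible fluent $c$, the coin. The coin takes an arbitrary value at the start and after every move. We call these choices *tosses*. The move $up$ is *permitted* when $c=0$, and the other three are permitted when $c=1$. The *trace* of a run is its sequence of moves.

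**Definition 4.2.** A coin program *wins* a language $L$ if

- **(W1)** every move that it executes is permitted;
- **(W2)** every finite run can be extended to a complete run;
- **(W3)** every complete run has its trace in $L$ and ends with $c=1$.

**Definition 4.3.** Let $M,T\geq1$, and let $w$ be a word of moves whose length is a multiple of $T$. Cut $w$ into *rounds* of $T$ letters. The first letter of a round is *its move*, and the rest is padding. Suppose that some round has the move $up$, and that $k$ rounds precede the first such round. The *modulus* of $w$ is $m=1+(k\bmod M)$.

The *position* is 0 after the first $k$ rounds. The move of each later round adds $1$ to the position if it is $up$, $-2$ if it is $down$, and $0$ otherwise. The language $L(M,T)$ consists of the words of this form in which

1. every later round with move $hold_i$ starts at a position congruent to $i$ modulo $m$, and
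2. the final position is congruent to 0 modulo $m$.

Put $P=\operatorname{lcm}(1,\dots,M)$. Let $R(a)$ be the move $a$ followed by $T-1$ copies of "**if** $c$ **then** $down$ **else** $up$". The following program $C_x$ climbs from position $x$ to position $x+1$:

$$
\begin{aligned}
C_i&=[\textbf{while}\ c\ \textbf{do}\ R(hold_i),\ R(up)] &&(i=0,1),\\
C_x&=[\textbf{while}\ c\ \textbf{do}\ [R(down),C_{x-2},C_{x-1}],\ R(up)] &&(x\ge2).
\end{aligned}
$$

The robot can then make laps of length $P$, which suit every modulus:

$$
[\textbf{while}\ c\ \textbf{do}\ R(hold_0),\ \ \textbf{while}\ \neg c\ \textbf{do}\ [R(up),C_1,\dots,C_{P-1}]].\tag{1}
$$

This program has depth $\Theta(P)$ and $2^{\Theta(P)}$ loops. Both orders of growth are necessary.

**Theorem 4.4.** *Let $M\ge7$, $T\ge1$ and $\ell=\lfloor P/26\rfloor$. Program (1) wins $L(M,T)$. Every coin program that wins $L(M,T)$ has depth at least $\ell$ and contains at least $2^\ell-1$ loops.*

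The proof is in Appendix B.

Nair (1982) proved that $\operatorname{lcm}(1,\dots,M)\ge2^M$ for $M\ge7$. In contrast, a flowchart with $O(M^2)$ nodes wins $L(M,1)$: it remembers the modulus and the position modulo it, never holds on, and stops at the first opportunity. So there are tasks solvable both by flowcharts and by while-programs for which the size gap is doubly exponential.

## 5 Translation to Domain Descriptions

We now build domains that check whether a trace belongs to $L(M,T)$ and give the plan no usable information except the coin. The checking is done by a fixed machine.

A *ring machine* has a finite control and cells $0,\dots,N-1$ over a finite alphabet, all initially empty. On each input letter it reads cell 0, deterministically rewrites that cell and changes its control state, and then shifts the content of every cell $j$ to cell $j-1\bmod N$. Acceptance depends on the control state and on cell 0.

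**Lemma 5.1.** *There is one ring machine that accepts $L(2^N,6N)$ when run on $N$ cells, for every $N\ge4$.*

We encode its control states and symbols in binary, so that its initial configuration consists of zeros.

### 5.1 The Common Part of the Translation

The actions are the four moves, two finishing actions $fin_0$ and $fin_1$, and the sensing action $look$. The fluents include $c$, $on$, $done$, $bad$ and $alarm$. Initially $c$ and $on$ are unknown, and every other fluent is false. The goal is $\neg on$. One may think of a recorder that is possibly switched on, and that can be switched off only after a correct trace.

A state is *blank* if all fluents other than $c$ are false. It is *live* if it satisfies $on\wedge\neg done\wedge\neg bad$, and *bad* if it satisfies $on\wedge bad$. Both translations contain propositions with the following effects.

1. Every move **may affect** $c$, and $look$ **causes to know** $c$.
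2. In a live state, a move that is not permitted causes $bad$.
3. In a live state that is *ready for* $fin_j$, as defined below, $fin_j$ causes $\neg on$ and $done$. In any other live state it causes $bad$.
4. If $done$ is true, every non-sensing action causes $on$ and $bad$.

All further effects are effects of moves in live states, and they do not concern $c$, $on$, $done$ or $bad$. Hence blank states stay blank and bad states stay bad. While a blank state is possible, a test that does not fail must have the value it has in that state. It therefore reveals nothing but the coin.

### 5.2 Unconditional Sensing

For $n\ge4$, the domain $U_n$ stores the configuration of the ring machine, with $N=n$, in $O(n)$ further fluents. In a live state, each move performs one step of the machine. A live state is ready for $fin_0$ if $c$ is true and the configuration is accepting. No state is ready for $fin_1$, and $alarm$ is never changed.

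Each new bit depends on a bounded number of old bits, so $O(n)$ propositions suffice. The *language of* $U_n$ is $L(2^n,6n)$.

### 5.3 Conditional Sensing

For $n\ge2$, the domain $D_n$ runs the machine with $N=2^n$ and stores its configuration in the situation.

We regard the configuration as a collection of one-bit *registers*. There is a constant number of tracks, each with registers at addresses $0,\dots,N-1$. There is also a constant number of scalar registers, all at address 0. These hold the control state, scratch bits and an alarm bit. A register at address 0 is *near*. We use three kinds of instruction, where $i$ and $j$ are distinct near registers:

- $set(j)$ writes 1 into $j$;
- $clear(i,j)$ writes 0 into $j$ if $i$ holds 1;
- $shift$ rotates all tracks by one cell.

The sequence $set(j),clear(i,j),clear(i',j)$ computes NOR. Thus, for each move $a$, some list of instructions performs the machine's step on input $a$ and then leaves 0 in the alarm register exactly when the new configuration is accepting. Pad the four lists to a common length $K\ge2$. Neither the lists nor $K$ depend on $n$.

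The domain has one *kind* fluent for each track and each scalar register. The kind fluent of the alarm register is $alarm$. It also has $n$ address fluents, two fluents $f,p$, and a constant number of clock fluents. A live state with address 0 and no true kind fluent is a *source*. A live state with exactly one true kind fluent is a *token* of the register with that kind and address. A register will hold 1 exactly when its token is in the situation.

The clock has the values $start$ (encoded by zeros), $idle$, and $(a,t)$ for a move $a$ and $1\le t<K$. At $start$ or $idle$, move $a$ carries out the first instruction of its list and sets the clock to $(a,1)$. At $(a,t)$, any move carries out instruction $t+1$ of the list for $a$ and advances the clock, which becomes $idle$ after instruction $K$. Instructions act on live states as follows.

- For $set(j)$, in a source the move **may affect** the kind fluent of $j$.
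- For $clear(i,j)$, the move makes $f$ true in a token of $i$, and $p$ true in a token of $j$.
- For $shift$, the move subtracts 1 modulo $N$ from the address of a track token.

In all other cases, a move in a live state makes $f$ and $p$ false. The only conditional knowledge law is

$$look\ \textbf{causes to know}\ f\ \textbf{if}\ p .$$

A live state with $c$ true and an idle clock is ready for $fin_1$ if $alarm$ is true, and for $fin_0$ otherwise. No other state is ready.

The domain has $n+O(1)$ fluents. In a subtraction, an address bit flips exactly when all lower bits are 0. Every other effect depends on a bounded number of fluents and on whether the address is 0. So $O(n)$ propositions, with $O(n)$ literals each, suffice. The machine reads moves $1,K+1,2K+1,\dots$, and accordingly the *language of* $D_n$ is $L(2^N,6KN)$.

### 5.4 The Bounds

**Theorem 5.2.** *The goal $\neg on$ is achievable in the unconditional domains $U_n$ and in the simple domains $D_n$.*

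1. *Every plan that achieves it in $U_n$ has depth at least $\exp_2(n)/32$ and at least $2^{\exp_2(n)/32}$ loops.*
2. *Every plan that achieves it in $D_n$ has depth at least $\exp_3(n)/32$ and at least $2^{\exp_3(n)/32}$ loops.*

The proof is in Appendix B.

Let $depth(n)$ be the maximum, over domains with at most $n$ fluents and achievable goals, of the least depth of a plan that achieves the goal. Define $size(n)$ likewise. Theorems 3.2 and 5.2 give the following.

**Corollary 5.3.** *For some constant $b$ and all sufficiently large $n$,*
$$
\exp_3(n-b)\le depth(n)\le\exp_3(n+2),\qquad
\exp_4(n-b)\le size(n)\le\exp_4(n+2).
$$
*For unconditional domains, the two quantities are $\exp_2(\Theta(n))$ and $\exp_3(\Theta(n))$.*

**Corollary 5.4.** *Let $E$ be an unconditional domain whose fluents and actions include those of $D_n$, and let $G$ be a goal. Suppose that a plan in the vocabulary of $D_n$ achieves $G$ in $E$ if and only if it achieves $\neg on$ in $D_n$. Then $E$ has at least $2^{n-2}$ fluents.*

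Indeed, if $E$ has $e$ fluents, the two theorems give $2^{4e+2}\ge2^{2^n}-5$. Hence $4e+2\ge2^n$, and $e$ is an integer.

### 5.5 Introspection

Lobo et al. propose conditionals of the form "**if** $\neg\textbf{knows}(\varphi)$ **then** $\alpha$". In keeping with their example, let $\textbf{knows}(\varphi)$ be true when the value of $\varphi$ is known, and false otherwise. This test never fails.

Let $\beta$ consist of $K$ copies of $[\textbf{if}\ c\ \textbf{then}\ down\ \textbf{else}\ up,\ look]$, and let $\zeta$ be "**while** $c$ **do** $\beta$".

**Theorem 5.5.** *The following plan achieves $\neg on$ in $D_n$ for every $n\ge2$:*
$$
\begin{array}{l}
[\,look,\ \zeta,\\
\ \ \textbf{while}\ \neg c\ \textbf{do}\ [\beta,\ \textbf{if}\ \neg\textbf{knows}(alarm)\ \textbf{then}\ \zeta],\\
\ \ \textbf{if}\ alarm\ \textbf{then}\ fin_1\ \textbf{else}\ fin_0\,].
\end{array}
$$

The proof is in Appendix B. On these domains, one introspective test reduces the size of a plan from quadruply exponential to constant.

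## 6 Relation to Other Work

While-programs without auxiliary variables cannot express every flowchart (Ashcroft and Manna 1972; Kosaraju 1974; Kozen and Tseng 2008). Ten Cate and Kappé (2025) show that no finite set of regular control operations repairs this. Schmid et al. (2021) give an inexpressibility argument based on the fact that a loop is entered and left on complementary test values, and we use that fact too. These results concern behaviors that have no program. In Theorem 4.4 a program exists, any winning behavior is allowed, and we bound what the best program must cost.

The classical quantitative results on nesting concern star height. An automaton with $s$ states has a regular expression of star height at most $s$ (Eggan 1963). Linear height and exponential size can be necessary (Gruber and Holzer 2008). Our language $L(M,1)$ has an automaton with $O(M^2)$ states, so its star height cannot account for the exponential depth in Theorem 4.4. The use of a least common multiple is familiar from unary automata (Chrobak 1986).

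The closest work on finding some structured program that meets a specification is that of Madhusudan (2011) and Brütsch (2013), who use tree automata. Appendix A adapts Brütsch's signatures to termination with probability one. His lower bound concerns the size of the tree automaton, and he notes that the program itself may be small. Our lower bounds concern the program. The use of pairs of states for unconditional sensing follows the twin construction for diagnosability (Jiang et al. 2001).

Encoding exponentially long tapes in sets of states is a standard method in planning complexity (Haslum and Jonsson 1999; Rintanen 2004). The particular ingredient of Section 5.3 is the negation gate supplied by the compatibility condition of $\mathcal A_k$. Theorem 3.2 shows that unconditional sensing cannot yield the same bounds.

Lang and Zanuttini (2013) establish an exponential succinctness gap between knowledge-based programs and standard plans. Theorem 5.5 concerns the sensing semantics of $\mathcal A_k$, and compares one fixed introspective plan with all ordinary while-plans. We know of no earlier bounds on the nesting depth needed to achieve a goal in $\mathcal A_k$.

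## 7 Future Work

For unconditional domains we have not determined the constant in $\exp_2(\Theta(n))$. Our lower bounds also use the fact that plans have neither variables nor early exits. It would be useful to know the worst case when a plan may use a fixed number of Boolean flags. Finally, one could allow a small probability of failure. Loops can then be unrolled, and the question becomes how depth trades against size.

## Appendix A Plan Signatures

The *points* of a plan are its occurrences of actions and tests, together with its end. The test of a loop is its *head*.

**Lemma A.1.** *If a run reaches a point with the pair $(\sigma,\Sigma)$, and $\tau\in\Sigma$, then some run reaches that point with $(\tau,\Sigma)$.*

**Proof.** Use induction on the length of the run. After a non-sensing action, $\tau$ has a predecessor in the previous situation. After sensing, $\tau$ belongs to the previous situation and selects the same outcome as $\sigma$. Tests depend only on the situation. ∎

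A *system* consists of a finite set $X$, a total relation on $X$ for each action, and a map $X\to\{true,false,fail\}$ for each test. Plans run on a system in the evident way. A plan is *safe at* $x$ if no run from $x$ fails and every finite run from $x$ extends to a complete one. Its *signature* maps $x$ to the set of final values of its complete runs from $x$ if it is safe at $x$, and to $\emptyset$ otherwise. Thus it is safe exactly where its signature is non-empty.

**Lemma A.2.** *Let $t=2^{|X|^2}$. Every plan has the same signature as a plan, built from its actions and tests, of depth at most $t$ and size at most $2^t$.*

**Proof.** We first check that the signature of a compound plan is determined by its outermost construct and the signatures of its parts. This is immediate for conditionals. A sequence $[\alpha,\alpha']$ is safe at $x$ exactly when $\alpha$ is safe at $x$ and $\alpha'$ is safe at each resulting value. Its final values are then obtained by composition.

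For "**while** $\varphi$ **do** $\alpha$", draw an arc from each $y$ where $\varphi$ is true to each member of the signature of $\alpha$ at $y$. Let $Y$ be the set reachable from $x$. The loop is safe at $x$ exactly when

- $\varphi$ does not fail on $Y$;
- $\alpha$ is safe at every member of $Y$ where $\varphi$ is true;
- from every member of $Y$, some path leads to a value where $\varphi$ is false.

Its final values are then the members of $Y$ where $\varphi$ is false.

Now take a plan with the required signature, built from the allowed actions and tests, whose syntax tree has the fewest nodes. If two nodes on one branch had the same signature, we could replace the upper subplan by the lower. There are at most $t$ signatures, so every branch has at most $t$ nodes. Each node has at most two children, and the bounds follow. ∎

**Proof of Theorem 3.2.** For part 1, let $X$ be the set of pairs $(\sigma,\Sigma)$ of Section 3.1. Whether a plan achieves $G$ depends only on its signature, and $|X|^2\le2^{2n+2^{n+1}}\le\exp_2(n+2)$.

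For part 2, let $X$ consist of the pairs $(\sigma,\tau)$, where $\sigma$ is a state and $\tau$ is a state or $\bot$. A non-sensing action acts independently on both components and preserves $\bot$. A sensing action replaces $\tau$ by $\bot$ if it differs from $\sigma$ on a sensed fluent. A test fails if $\tau\ne\bot$ and the two states disagree on it. Otherwise it takes its value in $\sigma$.

We claim that a plan achieves $G$ if and only if, for every $x\in\Sigma_0\times\Sigma_0$, it is safe at $x$ and $G$ holds in the first component of every final value.

Call a run *bare* if it keeps only an actual state, starting in $\Sigma_0$, and evaluates tests in that state. We can compute situations along a bare run by the rules of Section 3.1. Since sensing is unconditional, it retains exactly the states that agree with the actual state on the sensed fluents. By induction, the situation is the set of second components other than $\bot$ that can accompany the bare run from $\Sigma_0$.

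Hence, in either system, some run fails exactly when some bare run reaches a test that is unknown in its situation. If this never happens, the runs of both systems project onto the bare runs, and every extension of a bare run lifts. So condition 2 of Definition 3.1 holds in both systems or in neither. By Lemma A.1, it suffices to check $G$ in the final actual states. This proves the claim.

Finally, $|X|^2\le2^{4n+2}$, and Lemma A.2 applies. ∎

## Appendix B Proofs

The argument has four steps.

1. A winning coin program has a configuration from which it must be correct for every modulus.
2. From there on, each loop that operates far from cells 0 and 1 contains two disjoint loops that operate nearby. This gives Theorem 4.4.
3. The domains of Section 5 simulate the ring machine.
4. Successful plans and winning coin programs can be converted into each other without changing their loops.

### B.1 Forgetting the Modulus

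We first verify that program (1) wins. Each of its moves directly follows a test that makes it permitted. By induction on $x$, if $C_x$ starts at a position congruent to $x$ modulo $P$, then its holds are legal and, on completion, it has raised the position by 1. The first loop of (1) ends with $c=0$, so at least one lap is made. Each lap adds $P$, and the program ends with $c=1$. Any finite run can be completed by tossing 0 until the last move of a lap and then tossing 1.

Now fix any coin program that wins $L(M,T)$. A *configuration* is a point together with a coin value. The possible continuations of a run depend only on its last configuration. We use three facts.

**(F1)** *Every infinite run makes infinitely many moves.* A run is deterministic between moves, so an infinite tail without moves would contradict (W2).

**(F2)** *If some run enters the body of a loop, the test of that loop is true for exactly one coin value.* Otherwise the run could never leave the loop. The head with that coin value is the *entry* of the loop, and the head with the other value is its *exit*.

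**(F3)** *If an infinite run eventually stays in a subprogram, then it eventually stays in some loop of that subprogram and passes the entry of that loop infinitely often.* This follows by induction on the subprogram. In a sequence or a conditional, the run eventually stays in one part. In a loop, it either passes the entry infinitely often or eventually stays in the body.

**Lemma B.1.** *There are a configuration $\kappa$ with coin value 0 and finite runs $\rho_1,\dots,\rho_M$ ending in $\kappa$, such that every complete extension of $\rho_m$ has modulus $m$. Moreover, $\rho_m$ contains all the rounds of that extension that precede its first round with move $up$.*

**Proof.** Consider the run in which every toss is 1. It never executes $up$, so it is infinite by (W3). By (F3), it eventually stays in a loop $W$ whose entry has coin value 1. Let $\kappa$ be the exit of $W$.

Given $m$, choose $k\equiv m-1\pmod M$ so large that move number $kT$ is executed inside $W$. Change the toss after this move to 0, and extend the run to a complete one. It must leave $W$, so it reaches $\kappa$. Let $\rho_m$ be the run up to that moment. Move number $kT+1$ is $up$, whether it belongs to $\rho_m$ or to an extension. ∎

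A *$\kappa$-run* is a run starting at $\kappa$. It extends every $\rho_m$. Fix a complete $\kappa$-run with trace $v_0$, and let $u_m$ be the trace of $\rho_m$. Since $T$ divides $|u_m|+|v_0|$ for all $m$, the division of a $\kappa$-run into rounds does not depend on $m$.

Consider a finite $\kappa$-run with trace $v$. Let $\Delta(v)$ be the total displacement of those letters of $v$ that begin rounds. Define the *phase* of the run as $(|u_1|+|v|)\bmod T$, and its *place* as $(\Delta(v)-\Delta(v_0))\bmod P$.

**Lemma B.2.**

1. *Every complete $\kappa$-run has phase 0 and place 0.*
2. *A $\kappa$-run can begin a round with $hold_i$ only at place $i$.*
3. *Two finite $\kappa$-runs that end in the same configuration have the same phase and place.*

**Proof.** Let $x_m$ be the position after $u_m$. Since $u_mv_0\in L(M,T)$, we have $x_m+\Delta(v_0)\equiv0\pmod m$. So the position $x_m+\Delta(v)$ after $u_mv$ is congruent modulo $m$ to the place. This holds for every $m\le M$. Parts 1 and 2 now follow from (W2), (W3) and the definition of $P$.

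For part 3, append the same completion to both runs. By part 1 their phases agree. The same letters of the completion therefore begin rounds in both cases, and by part 1 their places agree. ∎

### B.2 Branching of Loops

Consider the graph on $\mathbb Z_P$ with an edge $y^+$ from $y$ to $y+1$ and an edge $y^-$ from $y$ to $y-2$. By Lemma B.2(3), we can give an edge as a *label* to every configuration reached by a $\kappa$-run. If the place is $y$, the label is:

| | $c=0$ | $c=1$ |
|---|---|---|
| phase $=0$ | $y^+$ | $y^-$ |
| phase $\ne0$ | $(y-1)^+$ | $(y+2)^-$ |

The configurations of a round extend from the one just after the previous round's last move to the one at which its own last move is executed. A round is *steady* if the coin has the same value in all of them.

Suppose that a round starts at a place $y\notin\{0,1\}$. By Lemma B.2, the program cannot stop there or in the middle of the round, and it cannot begin the round with a hold. By (F1) it makes $T$ moves, the first being $up$ if $c=0$ and $down$ if $c=1$. If the round is steady, all its configurations have the label $y^+$ or $y^-$, respectively.

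By choosing the tosses, we can therefore make the program *follow* any path that avoids 0 and 1, with one steady round per edge. The labels that it meets are exactly the edges of that path.

A loop is *active at* $y$ if some $\kappa$-run passes its entry during a steady round that starts at $y\notin\{0,1\}$. Two loops are *disjoint* if they are distinct and neither contains the other. Write $Z(y)$ for the cycle
$$y^-,\ (y-2)^+,\ (y-1)^+ .$$

**Lemma B.3.** *Suppose that a loop $W$ is active at $x$, where $15\le x\le P-7$. Then its body contains two disjoint loops, each active at some place in $[x-13,x+6]$.*

**Proof.** Take a $\kappa$-run that passes the entry of $W$ in a steady round starting at $x$, and consider it up to the last move of that round. Let $e\in\{x^+,x^-\}$ be the label of the entry.

The run does not return to the head of $W$ during this round. If it did, it would be at the entry again, since the coin is unchanged. By Lemma B.2(3) it would have the same phase, so it would have made no move in between. It would then cycle forever without moves, contrary to (F1).

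If the exit of $W$ has a label, call it $e'$. Its sign is opposite to that of $e$. If the exit has no label, let $e'$ be any edge of the opposite sign. We construct two infinite paths $\pi_1,\pi_2$, starting where $e$ ends, such that

- (a) both stay in $[x-13,x+6]$ and avoid $e$ and $e'$;
- (b) $\pi_i$ ends by repeating a cycle $Z_i$ that shares no edge with the other path.

In the construction we write places relative to $x$.

*Case $e=0^+$ and $e'=z^-$.* Both paths start at 1. Choose $u\in\{5,6\}$ with $u\ne z$. The path $\pi_1$ climbs to $u$ and repeats $Z(u)$. If $z\notin\{1,-1\}$, the path $\pi_2$ takes $1^-$ and repeats $Z(-1)$. Otherwise it takes $1^+,2^-$ and repeats $Z(0)$. Then (a) holds. The edges of $Z_1$ start at 3 or above, and those of $\pi_2$ at 2 or below. The edges of $Z_2$ start at 0 or below, and those of $\pi_1$ at 1 or above. So (b) holds.

*Case $e=0^-$ and $e'=z^+$.* Choose $u\in\{-2,-8\}$ with $z\notin[u-5,u]$. Both paths first descend from $-2$ to $u$ by negative edges. Then $\pi_1$ repeats $Z(u)$, while $\pi_2$ takes $u^+,(u+1)^-,(u-1)^-$ and repeats $Z(u-3)$. All the positive edges start in $[u-5,u]$ and all the negative edges start below 0, so (a) holds. The cycles are
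$$Z_1=\{u^-,(u-2)^+,(u-1)^+\},\qquad Z_2=\{(u-3)^-,(u-5)^+,(u-4)^+\},$$
and neither shares an edge with the other path.

Continue the run by following $\pi_i$. By (a), it never meets the entry or the exit of $W$ again, so it stays in the body of $W$. By (F3), it passes the entry of some loop $W_i$ in that body infinitely often. Each round is finite, so the label of this entry belongs to $Z_i$. In particular, $W_i$ is active in the required interval.

Suppose that $W_2$ equals $W_1$ or lies inside it. After leaving the head of $W$, the second run would then have to pass the entry of $W_1$, whose label is in $Z_1$. But it meets only the label $e$ and the edges of $\pi_2$, and none of these is in $Z_1$. By symmetry, $W_1$ does not lie inside $W_2$. ∎

**Proof of Theorem 4.4.** It remains to prove the lower bounds. Starting at $\kappa$, toss 0 repeatedly. The run cannot end, by (W3), and all its moves are $up$. Eventually it finishes a round at place $P/2$. From there, let it follow $Z(P/2)$ forever. By (F3), some loop is active in $[P/2-2,P/2]$. Call this loop generation 0.

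Apply Lemma B.3 repeatedly. The loops of generation $j$ are active in $[P/2-2-13j,\ P/2+6j]$. For $j\le\ell-2$ this interval lies in $[15,P-7]$, so each of them contains two disjoint loops of generation $j+1$. We obtain a complete binary tree of nested loops with $\ell$ levels and $2^\ell-1$ distinct nodes. ∎

### B.3 Correctness of the Simulation

**Proof of Lemma 5.1.** In its first step the machine writes a mark. The mark returns to cell 0 every $N$ steps, so the machine can count sweeps of the ring modulo 6. Six sweeps make a round, whose move is stored in the control.

Two tracks hold $N$-bit numbers $m-1$ and $r$, both initially 0, with their least significant bits at the mark. In one sweep the machine can do any one of the following:

- test whether $r=0$ and whether $r=m-1$;
- add or subtract 1 modulo $2^N$ on a track;
- set $r$ to 0 or to $m-1$.

Thus two sweeps, a test and an update, change $r$ by $\pm1$ modulo $m$.

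In each round before the first round with move $up$, the machine increments $m-1$ modulo $2^N$. From then on it keeps the position modulo $m$ in $r$. The move $up$ takes two sweeps and $down$ takes four. Checking $hold_0$ takes one. Checking $hold_1$ takes five: subtract 1, test for 0, and add 1. An illegal hold is recorded permanently in the control. Unused sweeps do nothing, and the sixth sweep tests whether $r=0$.

The machine accepts when the mark is in cell 0 at the end of a sixth sweep, some round had the move $up$, no hold was illegal, and $r=0$. ∎

For the next two lemmas, the domain is $U_n$ or $D_n$, and $L$ is its language.

**Lemma B.4.** *Suppose that a word $w$ of moves is executed, each move being permitted, with one or more looks at the start and after every move. Then the following hold in the resulting situation.*

1. *The coin is known, every state is blank or live, and a further look changes nothing.*
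2. *If the actual state is blank, there is a live state. If in addition $w\notin L$ or $c=0$, then each finishing action produces a bad state.*
3. *If $w\in L$ and $c=1$, then $alarm$ is known, and "**if** $alarm$ **then** $fin_1$ **else** $fin_0$" makes $\neg on$ true throughout the situation.*

**Proof.** In $U_n$, the situation consists of a blank state and a live state with the same coin value. The live state stores the machine's configuration after $w$. All three parts follow.

For $D_n$, we show by induction on $w$ that the coin is known and that the situation has one of two forms.

- A *main* situation consists of one blank state, one source, and one token for each register that holds 1 after the instructions executed so far.
- Any other situation consists of a single token.

In both forms, all live states have the clock value determined by $w$.

The first look yields a main situation without tokens. After a move, each resulting state occurs with both coin values, and the next look selects one value. We may therefore disregard the coin.

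Consider a main situation. The instruction $set(j)$ retains the source and adds a token of $j$, which coincides with the old token of $j$ if there was one. The instruction $shift$ moves the track tokens correctly. After either instruction, $f$ is false everywhere, so the conditional law does nothing.

Now consider $clear(i,j)$. If $i$ holds 0, then again $f$ is false everywhere. If $i$ holds 1, then $f$ is true in its token and false in the blank state. The conditional law therefore separates the token of $j$, if present, from all the other states. One outcome is the correct main situation, and the other, if it exists, is a single token.

A single token remains a single token, because only a source produces new ones. This completes the induction. After a look, either $f$ is known or $p$ is false everywhere, so part 1 holds.

If the actual state is blank, the situation is main. The action $fin_1$ makes the source bad. So does $fin_0$, unless $c=1$ and the clock is idle. In that case $w\notin L$ means that the alarm token is present, and $fin_0$ makes that token bad. This proves part 2.

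If $w\in L$, the clock is idle and the main situation has no alarm token. In either form of situation $alarm$ is then known, and when $c=1$ every live state is ready for the selected action. This proves part 3. ∎

### B.4 Plans and Coin Programs

**Lemma B.5.** *If a coin program wins $L$, then some plan achieves $\neg on$. Conversely, if a plan achieves $\neg on$, even with arbitrary propositional tests, then a coin program with the same depth and the same number of loops wins $L$.*

**Proof.** Given a winning coin program, insert $look$ at the start and after every move, and append the conditional of Lemma B.4(3). By part 1 of that lemma, the plan follows the control flow of the coin program without failing. Every sequence of tosses is possible from every state, so every finite run can be completed. By part 3, the goal then holds.

Conversely, let $\alpha$ achieve $\neg on$. No situation on a run of $\alpha$ contains a bad state. Otherwise, by Lemma A.1, that state would be the actual state of some run, and no extension of that run could reach the goal.

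Obtain $\alpha^\circ$ by deleting all looks and finishing actions, and by replacing every fluent other than $c$ by *false* in the tests. Since no test of $\alpha$ fails, the runs of $\alpha^\circ$ are exactly the runs of $\alpha$ with a blank actual state, with the deleted steps omitted. Hence (W2) holds.

Take a complete run of $\alpha$ with a blank actual state. We claim that every non-sensing action, up to and including the first finishing action, is preceded by a look since the previous move or the start, and that all these moves are permitted. Suppose this holds for the earlier actions. At the start, and by Lemma B.4(2) just after the previous move, there are live states with both coin values. Without a look, any non-sensing action would make one of them bad. After a look, a move that is not permitted would make a live state bad. This proves the claim.

The situation thus contains a live state until a finishing action is executed, so one must be executed. Let $w$ be the trace before the first one. By Lemma B.4(2), $w\in L$ and $c=1$.

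Afterwards the situation contains a state where $done$ is true. Looks do not remove it, because finishing changes no fluent that occurs in a knowledge law. Any further non-sensing action would make it bad. So $w$ is the whole trace and the final coin value is 1. This gives (W3). It also gives (W1), since every finite run extends to a complete one. ∎

**Proof of Theorem 5.2.** The language of $U_n$ has $M=2^n$, and that of $D_n$ has $M=\exp_2(n)$. In both cases $M\ge16$, so Nair's inequality gives
$$\ell\ \ge\ \lfloor2^M/26\rfloor\ \ge\ 2^M/32+1 .$$
The result follows from Theorem 4.4 and Lemma B.5. ∎

**Proof of Theorem 5.5.** All moves of the plan are permitted and are followed by looks. So Lemma B.4 applies, and no test of $c$ fails.

The plan $\zeta$ ends with $c=0$. Hence the loop on $\neg c$ is entered at least once, and it is left only after an iteration in which $\zeta$ was skipped. At that moment $alarm$ is known and $c=1$. The number of moves is a positive multiple of $K$, so the clock is idle. Every live state is therefore ready for the selected finishing action, and the goal is reached.

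Finally, take any finite run that has not left the loop on $\neg c$, and toss 0 repeatedly. Unless the run leaves this loop at once, from some moment on all its moves come from the first $\beta$ in the body of the loop. The trace contains no holds, and every new round has the move $up$. So the trace eventually belongs to the language of $D_n$ at the end of this $\beta$. Change the last toss to 1. By Lemma B.4(3), $alarm$ is known, and the run leaves the loop and completes. ∎
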